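# How often can a double sketch be reused? Minimax recovery of low-rank matrices under noise feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for recovering a low-rank matrix from two noisy sketches need an independence assumption between the noise and the sketching matrices. The assumption fails when the same sketching matrices are used $T\ge2$ times and the noise reacts to earlier reconstructions. We determine the order of the minimax error in this setting, over all sketching distributions and all decoders. For $n\times n$ targets of rank $k$, perturbations of unit Frobenius norm and sketches with $r$ rows, the error is of order $1$ if $r\ge Tk$, of order $n^{1/4}$ if $2k\le r<Tk$, and of order $n^{1/3}$ if $k\le r<2k$. In a wide part of the middle regime we obtain the rate $(Tkn/r^2)^{1/4}$ up to absolute constants. The optimal decoders add noise to the sketches on purpose.

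## 1 Introduction

The double sketch [7, 17] stores a matrix $X_0$ through
$$Y=SX_0+Z,\qquad \tilde Y=\tilde SX_0^*+\tilde Z,$$
where $S,\tilde S$ have $r$ rows and $Z,\tilde Z$ are noise. Ma, Stöger and Zhu [10] proved that for Gaussian $S,\tilde S$ the estimate
$$\hat X=\tilde Y^*(S\tilde Y^*)^\dagger Y \tag{1}$$
recovers a low-rank $X_0$ stably. They allow very general noise, provided that $(\tilde S,\tilde Z)$ is independent of $S$. They also point out two settings in which one pair $(S,\tilde S)$ serves many matrices: the updates of a stream, and the slices of a tensor.

Reuse puts the independence at risk. If the sketched matrix is the identity, then (1) returns $\tilde S^*(S\tilde S^*)^{-1}S$, which discloses the row spaces of both sketching matrices. Any later perturbation influenced by this output may depend on them. In a stream one cannot simply draw new sketching matrices, because the old data have been discarded. We therefore ask:

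*If a double sketch is used $T$ times, and the noise may depend on earlier reconstructions, how accurately can the targets be recovered?*

For targets of rank $k$, an error bound free of the dimension $n$ is possible for exactly $\lfloor r/k\rfloor$ uses. One further use forces an error of order at least $n^{1/4}$, whatever the decoder. This order is attainable if $r\ge2k$. If $r<2k$, the optimal order is $n^{1/3}$, and it is attained by (1) itself once Gaussian noise of the right size has been added to both sketches.

### 1.1 Low-rank matrix reconstruction

For one matrix chosen independently of the sketch, dimension-free bounds for oversampled versions of (1) are well known; see [11, 13], and [6] for recent sharp results. An additional sketch that estimates only a small core matrix appears in [3, 14], where it improves accuracy. Our Algorithm 1 borrows this division of labor in order to keep part of the sketch hidden. These guarantees do not cover feedback.

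### 1.2 Sketching with adaptive inputs

Using fresh rows for each query is a standard defense, known as sketch switching [2]. It gives our upper bound for $r\ge Tk$. For real-valued answers, differential privacy reduces the number of copies of a sketch from $T$ to $\tilde O(\sqrt T)$ [9]. Our lower bound shows that the double sketch admits no such saving: a dimension-free bound needs all $Tk$ rows.

The closest lower bounds concern norm estimation. Hardt and Woodruff [8] break any linear sketch of dimension $d$ with polynomially many queries in $d$ adaptive batches, and deduce an attack on sparse recovery. Ahmadian, Cohen and Stemmer [1] and Cohen and Stemmer [4] reduce the number of queries to $\tilde O(d^2)$, the latter against arbitrary responders. A double sketch has $d$ of order $rn$. If one ignores the second sketch and treats the columns of a matrix as a batch, these results suggest that about $r$ rounds should suffice for an attack. They do not give the exact threshold, its dependence on $k$, or the size of the error beyond it. We take from [1, 8] the idea of correlating answers with Gaussian probes.

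For adaptively chosen scalar Gaussian statistics, adding Gaussian noise yields an error proportional to $T^{1/4}$ [12, 16]. The same tradeoff underlies the first step of our upper bound.

**Notations.** A *Gaussian matrix* has independent standard complex Gaussian entries. An *isometry* is a matrix with orthonormal columns. We write $\|A\|$ for the spectral norm, $\sigma_i(A)$ for the $i$-th largest singular value, and $\operatorname{top}(A)$ for the isometry formed by $k$ leading right singular vectors. The letters $c,C$ denote positive absolute constants.

**Organization of the paper.** Section 2 defines the model. Section 3 states the results and Section 4 proves them. Auxiliary facts are in the Appendix.

## 2 Problem formulation and background

Throughout, $1\le k\le r\le n$. In round $t=1,\dots,T$, a target $X_t\in\mathbb C^{n\times n}$ of rank at most $k$ is perturbed to $M_t=X_t+E_t$. The decoder receives
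$$SM_t=SX_t+SE_t,\qquad \tilde SM_t^*=\tilde SX_t^*+\tilde SE_t^*$$
and publishes an estimate $\hat X_t$. Noise of this form also underlies the treatment of approximately low-rank matrices in [10].

A *scheme* consists of a random pair $S,\tilde S\in\mathbb C^{r\times n}$, with any joint law, and a decoder. The decoder knows $S,\tilde S$, may be randomized, and may remember all earlier rounds.

An *adversary* has a random seed independent of the scheme. The targets are functions of the seed alone. The perturbation $E_t$ is a function of the seed and of $\hat X_1,\dots,\hat X_{t-1}$, and satisfies $\|E_t\|_F\le1$. Thus the adversary never sees the sketches or the sketching matrices. Any other known noise level reduces to this one by scaling.

**Definition 1 (Minimax error).** Let $\operatorname{err}=\max_{t\le T}\|\hat X_t-X_t\|_F$. The minimax error $\mathcal R=\mathcal R(n,r,k,T)$ is the infimum of all $\rho$ for which some scheme has $\mathbb P(\operatorname{err}\le\rho)\ge1/2$ against every adversary.

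## 3 Main results

### 3.1 Low-rank matrix recovery under feedback

Our first result applies as soon as the sketch is one row short of what sketch switching needs.

**Theorem 1 (Lower bound).** *Let $Tk>r$ and $\theta=1-r/(Tk)$, and suppose that $n\ge CTk(r+\log T)^2/\theta$. There is one adversary against which every scheme satisfies, with probability at least $0.9$,*
$$\operatorname{err}\ge c\,\theta^{5/4}\Big(\frac{Tkn}{r^2}\Big)^{1/4}.$$

The matching scheme splits each sketch into two halves. The first half is masked by noise and supplies the column and row spaces. The second half influences the output only through a $k\times k$ matrix.

> **Algorithm 1 (Double sketch with a protected core).** Let $m=\lfloor r/2\rfloor\ge k$. Let $S$ contain blocks $S_1,S_2$ and let $\tilde S$ contain blocks $\tilde S_1,\tilde S_2$, all independent $m\times n$ Gaussian matrices. The parameters are $\alpha,\nu>0$. In round $t$, draw fresh Gaussian matrices $Z_t,\tilde Z_t\in\mathbb C^{m\times n}$ and $N_t\in\mathbb C^{k\times k}$.
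>
> 1. Set $V_t=\operatorname{top}(S_1M_t+\alpha Z_t)$ and $U_t=\operatorname{top}(\tilde S_1M_t^*+\alpha\tilde Z_t)$.
> 2. Set $Q_t=\operatorname{top}(\tilde S_2M_t^*)$ and $\check X_t=Q_t(S_2Q_t)^\dagger S_2M_t$.
> 3. Return $\hat X_t=U_t(U_t^*\check X_tV_t+\nu N_t)V_t^*$.

**Theorem 2 (Upper bound).** *Let $r\ge C(k+\log T)$ and $n\ge Tkr^2$. Run Algorithm 1 with $\alpha=(T/(kn))^{1/4}$ and a suitable $\nu$ of order $\sqrt{T/r}$. Against every adversary, with probability at least $1-e^{-cr}$,*
$$\operatorname{err}\le C\Big(\frac{Tkn}{r^2}\Big)^{1/4}.$$

**Corollary 1 (Sharp rate).** *If $C(k+\log T)\le r\le Tk/2$ and $n\ge CTkr^2$, then*
$$c\,(Tkn/r^2)^{1/4}\le\mathcal R\le C\,(Tkn/r^2)^{1/4}.$$

For fixed $r,k,T$ we can treat every case.

**Theorem 3 (The three regimes).** *Fix $k\le r$ and $T\ge2$. As $n\to\infty$, up to constants depending only on $r,k,T$,*
$$\mathcal R\asymp\begin{cases}1,& r\ge Tk,\\ n^{1/4},&2k\le r<Tk,\\ n^{1/3},&k\le r<2k.\end{cases}$$
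*The upper bounds hold with any prescribed success probability below one, with constants that also depend on this probability.*

The threshold $r=2k$ has a geometric explanation. Each answer exposes $k$ dimensions of each sketch, and the next target occupies $k$ dimensions. When $r<2k$ these subspaces must intersect, and the adversary can multiply the amplifications gained on the two sides.

### 3.2 Application to low-tubal-rank tensors

Now let the targets $\mathcal X_t$ be $n\times n\times n_3$ tensors of tubal rank at most $k$, and let $\mathcal M_t=\mathcal X_t+\mathcal E_t$ with $\|\mathcal E_t\|_F\le1$. The decoder receives the t-products $\mathcal S*\mathcal M_t$ and $\tilde{\mathcal S}*\mathcal M_t^*$, as defined in [10]. We allow arbitrary random sketching tensors of size $r\times n\times n_3$.

**Corollary 2.** *Theorem 3 holds in this model, with constants that also depend on $n_3$.*

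## 4 Proof of main results

The lower bounds hide a Gaussian probe $G$ in the perturbation. If the decoder returns an accurate row space $V$, then $GV$ has an unusually large component in the row space of $S$. Fed back as noise, it obstructs the directions the decoder has just used. In $r$ dimensions the decoder eventually runs out of directions.

For the upper bounds, adding Gaussian noise keeps the conditional law of the sketching matrices Gaussian. This lets us bound what the adversary has learned.

Two conventions apply to the lower bounds.

- We condition on the randomness of the scheme. We fix rank-$r$ orthogonal projections $P,\tilde P$ with $S=SP$ and $\tilde S=\tilde S\tilde P$. Given the past, $\hat X_t$ is then a function of $(PM_t,M_t\tilde P)$.
- Our perturbations satisfy $\|E_t\|_F\le1$ only with high probability. Replacing an oversized perturbation by zero gives a valid adversary, whose run is unchanged on the event that none is oversized.

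### 4.1 Proof of Theorem 1

The following lemma describes what any answer reveals.

**Lemma 1.** *Let $n\ge r+k$, let $L\in\mathbb C^{n\times d}$ be fixed, and let $\Pi$ be the orthogonal projection onto the range of $L^*P$. Let $\Xi\in\mathbb C^{d\times n}$ be Gaussian, and let the isometry $V\in\mathbb C^{n\times k}$ be a function of $(PL\Xi,\Xi\tilde P)$. Then, on an extended probability space,*
$$\Xi V=\sqrt n\,L^*D+(I-\Pi)\Gamma O,$$
*where $D=PD$, $\sqrt n\|L^*D\|\le\|\Pi\Xi\|$, the matrix $\Gamma\in\mathbb C^{d\times(r+k)}$ is Gaussian, and $O$ is an isometry. The matrices $D,\Gamma,O$ may be dependent.*

*Proof.* Choose $D=PD$ with $\sqrt nL^*D=\Pi\Xi V$. Let $Q_1$ be an orthonormal basis of the range of $\tilde P$. As a function of $V$, extend it to an $n\times(r+k)$ isometry $[Q_1,Q_2]$ whose range contains that of $V$. Write $V=[Q_1,Q_2]O$.

Since $PL=PL\Pi$, the pair $(\Pi\Xi,\Xi\tilde P)$ determines $Q_2$ and $\Xi Q_1$. This pair is independent of $(I-\Pi)\Xi(I-\tilde P)$. Hence $(I-\Pi)\Xi[Q_1,Q_2]$ is distributed as $I-\Pi$ times a Gaussian matrix. Adding an independent Gaussian component in the range of $\Pi$ gives $\Gamma$. ∎

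**The adversary.** The parameters $\lambda,\tau>0$ will be chosen below. Draw a Haar isometry $U\in\mathbb C^{n\times k}$ and independent Gaussian matrices $B_t,G_t,H_t$ with $n$ columns and with $k$, $n$, $tk$ rows respectively. Start from $A_0=0\in\mathbb C^{n\times k}$. In round $t$, let
$$J_t=[W_1,\dots,W_{t-1},A_{t-1}],\qquad \bar J_t=J_t/\|J_t\|_F\quad(\bar J_t=0\text{ if }J_t=0),$$
and submit
$$X_t=\frac{\lambda UB_t}{3\sqrt n},\qquad E_t=\frac{n^{-1/2}G_t+\bar J_tH_t}{3\sqrt n}.$$
The targets do not depend on the answers.

Given $\hat X_t$, put $\hat B_t=(3/\lambda)U^*\hat X_t$, and choose an isometry $V_t$ with $\hat B_tV_t=(\hat B_t\hat B_t^*)^{1/2}$. Set
$$W_t=G_tV_t,\qquad A_t=A_{t-1}+W_t\Theta_t,$$
where $\Theta_t$ is the spectral projection of $W_t^*W_t-nI$ for the interval $(-\infty,2\tau]$.

**Step 1: a good event.** We have $M_t=L_t\Xi_t/(3\sqrt n)$, where $L_t=[\lambda U,\ n^{-1/2}I,\ \bar J_t]$ and $\Xi_t$ stacks $B_t,G_t,H_t$. Apply Lemma 1 conditionally on $U$ and the past, and call the resulting matrix $D_t$. Let $P_t$ project onto the sum of the ranges of $P$ and $A_{t-1}$, and let $s=r+\log T$.

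There is an absolute constant $K\ge1$, independent of $\lambda$ and $\tau$, such that with probability at least $0.9$ the following hold for all $t$:
$$\|E_t\|_F\le1,\qquad \|PU\|_F\le K\sqrt{kr/n},\qquad \max_{i\le k}|\sigma_i(B_t/\sqrt n)-1|\le K\sqrt{s/n}, \tag{2}$$
$$\|\lambda U^*D_t-B_tV_t/\sqrt n\|\le K\sqrt{s/n},\qquad \|P_t(W_t-D_t)\|\le K\sqrt s, \tag{3}$$
$$\|J_t^*D_t\|\le K\|J_t\|_F,\qquad \|W_t\|\le K\sqrt n, \tag{4}$$
$$\|W_t^*(I-P)W_t-nI\|\le K\sqrt{sn}. \tag{5}$$

The bound on $PU$ is Markov's inequality, since $\mathbb E\|PU\|_F^2=kr/n$. The bound on $E_t$ follows from Lemma 2(b) with $u=n$, since $\|[n^{-1/2}I,\bar J_t]\|_F\le\sqrt2$. For the rest, apply Lemma 2(a) with $u=\log(1000T)\le7s$ and take a union bound, as follows.

- The last bound in (2) concerns the Gaussian matrix $B_t^*$.
- By Lemma 1, both $B_tV_t-\sqrt n\lambda U^*D_t$ and $P_t(W_t-D_t)$ equal $\Gamma O$ multiplied on the left by a contraction of rank at most $2r$ that is fixed before round $t$. Since $\Gamma$ has at most $2r$ columns, (3) follows.
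- For (4), use $\|\bar J_t^*D_t\|\le\|L_t^*D_t\|\le\|\Pi\Xi_t\|/\sqrt n$, where $\operatorname{rank}\Pi\le r$, and $\|W_t\|\le\|G_t\|$.
- Since $[0,I-P,0]L_t^*P=0$, we have $(I-P)W_t=[0,I-P,0]\Gamma O$. In an orthonormal basis of $\ker P$, this is a Gaussian $(n-r)\times(r+k)$ matrix times an isometry. This gives (5).

The rest of the proof is deterministic on this event. Choose
$$\Lambda=\sqrt{Tkn},\qquad \beta=6K^2\Lambda,\qquad \tau=\frac{2\beta}{\sqrt\theta},\qquad \lambda^2=\frac{\theta Tn}{64K^2r\tau}.$$
We may assume $n\ge3600K^4Tks^2/\theta$. Together with $s\le2Tk$, this gives
$$5sTk\tau\le\Lambda^2,\qquad sTk\le\Lambda,\qquad sn\le2\Lambda^2. \tag{6}$$

Write $F_t=PW_t$, $\ell_t=\operatorname{rank}\Theta_t$ and $\ell=\sum_{t\le T}\ell_t$. By (5) and (6), $F_t^*F_t$ is within $\tau$ of $W_t^*W_t-nI$ in spectral norm. Therefore
$$\|F_t\Theta_t\|^2\le3\tau,\quad\text{and }F_t^*F_t\text{ has at least }k-\ell_t\text{ eigenvalues}\ge\tau. \tag{7}$$

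**Step 2: each answer avoids the earlier ones.** We claim that
$$\|J_t^*F_t\|\le\beta\qquad\text{for all }t. \tag{8}$$
This is trivial for $t=1$. Suppose it holds up to time $t$. Since $A_{j-1}$ is a block of $J_j$, (7) gives
$$\|PA_t\|_F^2=\sum_{j\le t}\Big(\|F_j\Theta_j\|_F^2+2\operatorname{Re}\operatorname{tr}(A_{j-1}^*F_j\Theta_j)\Big)\le(3\tau+2\beta)\ell\le4\tau\ell. \tag{9}$$
Let $\Omega_t$ be the Gram matrix of $[F_1,\dots,F_t]$ with its diagonal $k\times k$ blocks set to zero. For $i<j$, the block $F_i^*F_j=W_i^*F_j$ is a block of $J_j^*F_j$. Hence
$$\|\Omega_t\|_F^2\le2Tk\beta^2. \tag{10}$$
It follows that
$$\|PJ_{t+1}\|^2\le K^2n+\sqrt{2Tk}\,\beta+4Tk\tau\le K^2n+5Tk\tau.$$
By (6), $\sqrt s\,\|PJ_{t+1}\|\le2K\Lambda$.

Next let $a=\max_{j\le t}\|(I-P)A_j\|_F$. The columns of $(I-P)A_{j-1}$ lie in the range of $P_j-P$. Since $D_j=PD_j$, (3) gives $\|(P_j-P)W_j\|_F\le K\sqrt{ks}$. Expanding the square as in (9),
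$$a^2\le K^2Tkn+2KT\sqrt{ks}\,a\le K^2\Lambda^2+2K\Lambda a,$$
so $a\le3K\Lambda$. Thus
$$\|J_{t+1}\|_F^2\le K^2\Lambda^2+9K^2\Lambda^2+4Tk\tau\le16K^2\Lambda^2.$$
Finally, (3) and (4) yield
$$\|J_{t+1}^*F_{t+1}\|\le\|J_{t+1}^*D_{t+1}\|+\|PJ_{t+1}\|\,\|P(W_{t+1}-D_{t+1})\|\le4K^2\Lambda+2K^2\Lambda=\beta.$$
This proves (8), and with it (9) and (10) for $t=T$.

**Step 3: $\ell$ is large.** The Gram matrix of $[F_1,\dots,F_T]$ has rank at most $r$. By (7), its block diagonal part has at least $Tk-\ell$ eigenvalues that are at least $\tau$. The Eckart–Young theorem and (10) give
$$(Tk-\ell-r)\tau^2\le2Tk\beta^2=\tfrac12\theta Tk\,\tau^2.$$
Since $Tk-r=\theta Tk$, we obtain
$$\ell\ge\theta Tk/2. \tag{11}$$

**Step 4: accuracy would make $\ell$ small.** Suppose that $\operatorname{err}\le\lambda\sqrt{\theta k}/30$. Then $\|\hat B_t-B_t/\sqrt n\|_F\le\sqrt{\theta k}/10$. Mirsky's inequality for singular values and (2) give
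$$\|\hat B_tV_t-I\|_F\le\sqrt{\theta k}/10+K\sqrt{ks/n}.$$
Moreover, by (2), (3) and (6),
$$\lambda^2\|U^*P(W_t-D_t)\|_F^2\le\frac{K^4\lambda^2krs}{n}=\frac{K^2\theta kTs}{64\tau}\le\frac{\theta k}{768}.$$
Combining these bounds with the first part of (3),
$$\|\lambda U^*F_t-I\|_F\le\frac{\sqrt{\theta k}}5+2K\sqrt{\frac{ks}{n}}+\sqrt{\frac{\theta k}{768}}\le\sqrt{\frac{\theta k}8}.$$
The Cauchy–Schwarz inequality and (11) now imply
$$\lambda\operatorname{Re}\operatorname{tr}(U^*PA_T)=\sum_t\operatorname{Re}\operatorname{tr}(\lambda U^*F_t\Theta_t)\ge\ell-\sqrt{\theta Tk\ell/8}\ge\ell/2.$$
By (2) and (9), the left side is at most $2K\lambda\sqrt{kr\tau\ell/n}$. Hence $\ell\le16K^2\lambda^2kr\tau/n=\theta Tk/4$, which contradicts (11). We conclude that
$$\operatorname{err}>\lambda\sqrt{\theta k}/30=c\,\theta^{5/4}\sqrt{\Lambda/r}.\qquad∎$$

### 4.2 Proof of Theorem 2

We prove a more general bound, which we also need for Theorem 3. Assume $m\ge k$ and $Tk\le n$, and let $1\le u\le n$. Choose $\gamma>0$ such that an $m\times k$ Gaussian matrix has $\sigma_k\ge\gamma$ with probability at least $1-e^{-u}$. Set
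$$h=\sqrt m+\sqrt u,\qquad b=\Big(1+\frac h\gamma\Big)\Big(1+\frac{2h}\gamma\Big),\qquad \alpha=\Big(\frac T{kn}\Big)^{1/4},\qquad \nu=2b\sqrt{\frac Tu},$$
and keep $\Lambda=\sqrt{Tkn}$. We show that with probability at least $1-CTe^{-u/4}$,
$$\operatorname{err}\le C\,\frac{\sqrt\Lambda+h}{\gamma}+Cb\sqrt T\Big(1+\frac k{\sqrt u}\Big). \tag{12}$$

**Step 1: the subspaces.** The outputs depend on $S_1,\tilde S_1$ only through the masked sketches in line 1 of the algorithm. We can therefore apply Lemma 4 to the masked sketches of the first $t-1$ rounds. The auxiliary variable consists of the adversary's seed, $S_2$, $\tilde S_2$ and all the $N_j$.

Since $\sum_{i>k}\sigma_i(M_j)^2\le1$, each observation costs at most $k+\alpha^{-2}$. The total cost for each of $S_1,\tilde S_1$ is at most $Tk+\Lambda\le2\Lambda$. The perturbation $E_t$ is determined by the variables we condition on. Lemmas 4 and 2(b) therefore give, with probability at least $1-2e^{-u}$,
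$$\|S_1E_t\|_F\le\|\bar S_1\|+h\le C(\sqrt\Lambda+h).$$

Lemma 2(a) gives $\sqrt k\,\alpha\|Z_t\|\le C\sqrt\Lambda$. Since $X_t$ is independent of $S_1$, the singular value in Lemma 3 is at least $\gamma$. Each of these two statements fails with probability at most $e^{-u}$. Lemma 3 now bounds $\|X_t(I-V_tV_t^*)\|_F$, and the same argument applies to $U_t$. With probability at least $1-CTe^{-u}$, for all $t$,
$$\|X_t-U_tU_t^*X_tV_tV_t^*\|_F\le C(\sqrt\Lambda+h)/\gamma. \tag{13}$$

**Step 2: the core in an ideal run.** Call round $t$ *bad* if $\|\check X_t-M_t\|_F>b$. Consider the ideal run in which line 3 uses $M_t$ in place of $\check X_t$. In this run, $(X_t,E_t)$ is independent of $(S_2,\tilde S_2)$.

Let $R=(I-Q_tQ_t^*)M_t$. Lemmas 3 and 2(b) give $\|R\|_F\le1+2h/\gamma$ with probability at least $1-2e^{-u}$. Since $S_2$ is independent of $(Q_t,R)$, with the same probability we have $\sigma_k(S_2Q_t)\ge\gamma$ and $\|S_2R\|_F\le h\|R\|_F$. On these events
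$$\check X_t-M_t=Q_t(S_2Q_t)^\dagger S_2R-R$$
has Frobenius norm at most $b$. So the ideal run has a bad round with probability at most $4Te^{-u}$.

**Step 3: change of measure.** Let $\Delta_t=U_t^*(\check X_t-M_t)V_t/\nu$ if round $t$ is not bad, and $\Delta_t=0$ otherwise. This matrix is determined before $N_t$ is used, and $\|\Delta_t\|_F\le b/\nu$.

Modify the ideal run by replacing $N_t$ with $N_t+\Delta_t$. The modified run and the true run have the same inputs up to and including the first bad round. They therefore have the same probability of containing one. The density of the modified run with respect to the ideal run is
$$\mathcal L=\exp\sum_{t\le T}\big(2\operatorname{Re}\operatorname{tr}(\Delta_t^*N_t)-\|\Delta_t\|_F^2\big).$$
Successive conditioning gives $\mathbb E\mathcal L^2\le\exp(2Tb^2/\nu^2)=e^{u/2}$. By Cauchy–Schwarz, the true run has a bad round with probability at most $2\sqrt Te^{-u/4}$.

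If no round is bad, then $\|\hat X_t-X_t\|_F$ exceeds the left side of (13) by at most $b+1+\nu\|N_t\|_F$. By Lemma 2(b), $\|N_t\|_F\le k+\sqrt u$ with probability at least $1-e^{-u}$. This proves (12).

Under the hypotheses of Theorem 2, Lemma 2(a) allows $\gamma=\sqrt m/2$ and $u=c_0m$ for a small absolute constant $c_0$. Then $b\le45$, and the right side of (12) is at most $C\sqrt{\Lambda/r}+C\sqrt{T(r+k^2)/r}$. Since $T(r+k^2)\le2Tkr\le2\Lambda$, the theorem follows. ∎

### 4.3 Proof of Theorem 3

In this subsection, implicit constants may depend on $r,k,T$. We write $O_P(x)$ for a quantity that, for each $\delta>0$, is at most $C(r,k,T,\delta)\,x$ with probability at least $1-\delta$, uniformly over adversaries and large $n$.

**The middle regime.** The lower bound is Theorem 1, since $\theta\ge1/(r+1)$. For the upper bound, use (12) with $u$ a large constant and $\gamma=e^{-u/2}/k$. Lemma 2(c), applied to a square submatrix, permits this choice.

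**The other two upper bounds.** Let $S,\tilde S$ now denote independent Gaussian blocks with $k$ rows, and omit the index $t$. Apply (1) to
$$Y=SM+\alpha Z,\qquad \tilde Y=\tilde SM^*+\alpha\tilde Z,\qquad \alpha=\rho/\sqrt n,$$
where $Z,\tilde Z$ are fresh Gaussian matrices. We claim that $\|\hat X-X\|_F=O_P(\rho)$ whenever
$$\|SE\|_F+\|E\tilde S^*\|_F+\|SE\tilde S^*\|_F=O_P(\rho). \tag{14}$$

Choose $n\times k$ isometries $U,V$, depending only on $X$, with $X=UU^*X=XVV^*$. Put
$$L=U(SU)^{-1},\qquad R=(V^*\tilde S^*)^{-1}V^*,\qquad N=E\tilde S^*+\alpha\tilde Z^*,\qquad \Psi=\tilde Y^*(S\tilde Y^*)^{-1}.$$
The identities $LSX=X=X\tilde S^*R$, $\tilde Y^*=X\tilde S^*+N$ and $\Psi S\tilde Y^*=\tilde Y^*$ give
$$\Psi=L+(N-LSN)(S\tilde Y^*)^{-1},\qquad \hat X-X=\Psi(SE+\alpha Z)+(N-\Psi SN)R. \tag{15}$$

The norms of $L$ and $R$ are $O_P(1)$ by Lemma 2(c). The Frobenius norms of $SE+\alpha Z$, $N$ and $SN$ are $O_P(\rho)$ by (14) and Markov's inequality. Also,
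$$S\tilde Y^*=SM\tilde S^*+\alpha(SS^*)^{1/2}\Gamma,$$
where $\Gamma$ is a $k\times k$ Gaussian matrix independent of $(S,\tilde S,M)$. Parts (a) and (c) of Lemma 2 yield $\|(S\tilde Y^*)^{-1}\|=O_P(1/\rho)$. Hence $\|\Psi\|=O_P(1)$, and (15) proves the claim.

If $r\ge Tk$, use new blocks in each round. Then $E$ is independent of the current blocks, and (14) holds with $\rho=1$.

For any $r\ge k$, we may instead use the same blocks throughout, with $\rho=n^{1/3}$, so that $\alpha^{-2}=\rho$. Each output is a function of the three successive observations $Y$, $\tilde Y$ and $S\tilde Y^*$. Lemma 4 applies to the observations of earlier rounds, with cost at most $T(2k+\rho)$. Conditionally on these observations and the seed, $E$ is fixed, $S$ and $\tilde S$ are independent, and
$$\mathbb E[S^*S]\preceq(\|\bar S\|^2+k)I,\qquad \|\bar S\|^2+k=O_P(\rho).$$
The same holds for $\tilde S$. The conditional second moments of the three terms in (14) are therefore $O_P(\rho)$, $O_P(\rho)$ and $O_P(\rho^2)$. So (14) holds, and $\mathcal R\lesssim n^{1/3}$.

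**The lower bound for $r\ge Tk$.** Take $X_1=-E_1$ uniform on $\{0,\pm e_1e_1^*\}$. The sketches vanish, and no output is at distance less than $1/2$ from two of these targets. Hence $\mathcal R\ge1/2$.

**The lower bound for $r<2k$.** Two rounds suffice. Let $\lambda=n^{1/3}$.

*Round 1.* With independent Gaussian $B,\tilde B\in\mathbb C^{k\times n}$ and $G\in\mathbb C^{n\times n}$, submit
$$X_1=\frac{\lambda\tilde B^*B}{3n},\qquad E_1=\frac G{3n}.$$
Set $V=\operatorname{top}(\hat X_1)$, $W=GV$ and $\tilde W=G^*\operatorname{top}(\hat X_1^*)$. Also draw independent Haar isometries $Q,\tilde Q\in\mathbb C^{n\times k}$ for later use.

Put $U=\tilde B^*/\sqrt n$, and apply Lemma 1 conditionally on $\tilde B$, with $L=[\lambda U,n^{-1/2}I]$. As in (2)–(4), there is an event of probability at least $0.9$ on which $\|E_1\|_F\le1$, the singular values of $U$ and $B/\sqrt n$ are $1+o(1)$, and
$$\|PU\|+\|PQ\|\lesssim n^{-1/2},\qquad \|W\|\lesssim\sqrt n,\qquad \|\lambda U^*PW-BV/\sqrt n\|\lesssim\lambda/\sqrt n.$$
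We include in this event the corresponding bounds for $M_1^*$, $\tilde P$, $\tilde Q$ and $\tilde W$.

Suppose that this event occurs and that $\|\hat X_1-X_1\|_F\le\lambda/30$. Then
$$\|X_1(I-VV^*)\|\le\|X_1-\hat X_1\|+\sigma_{k+1}(\hat X_1)\le\lambda/15,$$
so $\sigma_k(BV/\sqrt n)\ge4/5-o(1)$. Thus $\sigma_k(\lambda U^*PW)\ge1/2$ for large $n$. Using the bound on $PU$, and then symmetry,
$$\sigma_k(PW)\gtrsim\sqrt n/\lambda,\qquad \sigma_k(\tilde P\tilde W)\gtrsim\sqrt n/\lambda. \tag{16}$$

*Round 2.* Let $g=(A,\tilde A,\Delta)$ consist of independent Gaussian matrices of sizes $n\times k$, $k\times n$ and $k\times k$. Submit
$$X_2=(n^2Q+A/n)(n^2\tilde Q^*+\tilde A/n),\qquad E_2=\frac\eta nW\Delta\tilde W^*-\frac{A\tilde A}{n^2}.$$
For a small constant $\eta>0$ and large $n$, both terms of $E_2$ have Frobenius norm at most $1/2$ with conditional probability at least $0.99$. The sketched matrix is affine in $g$:
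$$M_2=n^4Q\tilde Q^*+H(g)+\frac\eta nW\Delta\tilde W^*,\qquad H(g)=n(A\tilde Q^*+Q\tilde A).$$

We now find a direction of $g$ that the sketches cannot detect. Since $2k>r$, the map $(x,y)\mapsto P(Wx-Qy)$ on $\mathbb C^{2k}$ has a nonzero kernel vector. As $PQ$ is almost surely injective, we may take $\|x\|=1$. Let $w=Wx/\sqrt n$ and $q=Qy/\sqrt n$. Then $Pw=Pq$ and $\|w\|\lesssim1$, while (16) gives
$$\|q\|\ge\|Pw\|/\|PQ\|\gtrsim\sqrt n/\lambda=n^{1/6}.$$
Define $\tilde x,\tilde w,\tilde q$ in the same way on the other side. Both sketches of the matrix
$$(w-q)(\tilde w-\tilde q)^*=w\tilde w^*+H_0,\qquad H_0=q\tilde q^*-w\tilde q^*-q\tilde w^*,$$
vanish, and $\|H_0\|_F\gtrsim n^{1/3}$. Since $(I-QQ^*)H_0(I-\tilde Q\tilde Q^*)=0$, the triple
$$g_0=\big((I-QQ^*)H_0\tilde Q/n,\ \ Q^*H_0/n,\ \ x\tilde x^*/\eta\big)$$
satisfies $H(g_0)=H_0$. Adding $g_0$ to $g$ therefore adds $(w-q)(\tilde w-\tilde q)^*$ to $M_2$. The Euclidean norm of $g_0$ is given by $|g_0|^2=\|H_0\|_F^2/n^2+\eta^{-2}$, so
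$$\zeta:=\|H_0\|_F/|g_0|\gtrsim n^{1/3}.$$

Condition on the first round and on $Q,\tilde Q$, which fixes $g_0$. Write $g=\xi g_0/|g_0|+g^\perp$, where $\xi$ is standard complex Gaussian and independent of $g^\perp$. The output $\hat X_2$ depends only on $g^\perp$. The event
$$\|\hat X_2-n^4Q\tilde Q^*-H(g)\|_F\le\zeta/10$$
therefore confines $\xi$ to a disc of radius $1/10$, and has probability at most $0.01$. Finally, $X_2$ differs from $n^4Q\tilde Q^*+H(g)$ only by $A\tilde A/n^2$. With probability at least $0.88$, both perturbations are admissible and
$$\operatorname{err}\ge\min(\lambda/30,\ \zeta/10-1/2)\gtrsim n^{1/3}.\qquad∎$$

### 4.4 Proof of Corollaries

*Proof of Corollary 1.* Here $\theta\ge1/2$ and $r+\log T\le2r$, so Theorems 1 and 2 both apply. ∎

*Proof of Corollary 2.* The unitary Fourier transform along the third mode preserves Frobenius norms. It turns the model into $n_3$ matrix double sketches, with arbitrary sketching matrices and targets of rank at most $k$.

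For the lower bounds, attack one slice and set the others to zero. For the upper bounds, run independent schemes on the slices, each with failure probability at most $1/(2n_3)$. When analyzing one slice, include the randomness of the other schemes in the adversary's seed. A union bound finishes the proof. ∎

## 5 Conclusion

A double sketch with $r$ rows supports exactly $\lfloor r/k\rfloor$ dimension-free reconstructions under noise feedback. Beyond that point the optimal error has order $n^{1/4}$ or $n^{1/3}$, according to whether there is room for a protected core.

Our upper bounds use a known noise level and targets that do not react to the outputs. The lower bounds remain valid without these assumptions, but we do not know whether they remain sharp. We also leave open the rate when $n$ is smaller than $Tkr^2$, and whether unstructured linear sketches of the same size can be reused more often.

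## Appendix A Technical lemmas

**Lemma 2 (Gaussian matrices).** *Let $\Gamma\in\mathbb C^{p\times q}$ be Gaussian, let $A$ be a fixed matrix of compatible size, and let $u\ge1$. Each of the following holds with probability at least $1-e^{-u}$.*

(a) $\|\Gamma^*\Gamma-pI\|\le C(\sqrt{p(q+u)}+q+u)$, *and consequently* $\|\Gamma\|\le C\sqrt{p+q+u}$.

(b) $\|\Gamma A\|_F\le(\sqrt p+\sqrt u)\|A\|_F$.

(c) *If $p=q$, then* $\sigma_q(A+\Gamma)\ge e^{-u/2}/q$.

*Proof.* These facts are standard. The real version of (a) is the covariance form of [15, Theorem 4.6.1]. Apply it to $\sqrt2[\operatorname{Re}\Gamma,\operatorname{Im}\Gamma]$, whose Gram matrix has $\Gamma^*\Gamma$ as a compression.

Part (b) is Gaussian concentration for an $\|A\|$-Lipschitz function with mean at most $\sqrt p\|A\|_F$.

For (c), if $\sigma_q(A+\Gamma)<\epsilon$, then some column lies within $\sqrt q\,\epsilon$ of the span of the others. For each column this has probability at most $q\epsilon^2$. ∎

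**Lemma 3 (Truncation).** *Let $U\in\mathbb C^{n\times k}$ be an isometry with $X=UU^*X$. Let $Y=SX+N_1+N_2$ and $V=\operatorname{top}(Y)$. Then*
$$\sigma_k(SU)\,\|X(I-VV^*)\|_F\le2\|N_1\|_F+2\sqrt{2k}\,\|N_2\|.$$

*Proof.* Let $N=N_1+N_2$ and $\Delta=YVV^*-SX$, so that $\operatorname{rank}\Delta\le2k$. The Eckart–Young theorem gives $\|N-\Delta\|_F\le\|N\|_F$. Hence
$$\|\Delta\|_F^2\le2|\operatorname{tr}(N^*\Delta)|\le2\big(\|N_1\|_F+\sqrt{2k}\|N_2\|\big)\|\Delta\|_F.$$
Now use $SX(I-VV^*)=-\Delta(I-VV^*)$. ∎

**Lemma 4 (Adaptive linear observations).** *Let $S,\tilde S\in\mathbb C^{m\times n}$ be independent Gaussian matrices. Consider a finite sequence of observations, each of the form $SA+\alpha Z$ or $\tilde SA+\alpha Z$. Here $\alpha\ge0$ may vary between observations, $Z$ is a fresh Gaussian matrix, and $A$ is a function of earlier observations and an independent auxiliary variable. Define the cost of an observation as*
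$$\sum_{i:\,\sigma_i(A)>0}\frac{\sigma_i(A)^2}{\sigma_i(A)^2+\alpha^2},$$
*and suppose that the total cost for each of $S,\tilde S$ never exceeds $\kappa$.*

*Then, given the observations and the auxiliary variable, $S$ and $\tilde S$ are independent, and $S$ is distributed as $\bar S+\Gamma\Sigma^{1/2}$ with $\Gamma$ Gaussian and $0\preceq\Sigma\preceq I$. For every $u\ge1$, the conditional mean satisfies*
$$\mathbb P\big(\|\bar S\|^2>C(\kappa+m+u)\big)\le e^{-u}.$$
*The same holds for $\tilde S$.*

*Proof.* Given the past, each observation is a fixed linear Gaussian observation of one of the two matrices. Gaussian conditioning therefore preserves both the independence and the stated form of the law. An observation of $S$ decreases $\Sigma$ by
$$\Sigma^{1/2}B(B^*B+\alpha^2I)^\dagger B^*\Sigma^{1/2},\qquad B=\Sigma^{1/2}A.$$
The trace of this matrix is at most the cost, because $\Sigma\preceq I$ and $\sigma_i(B)\le\sigma_i(A)$. Thus $\Phi=I-\Sigma$ satisfies $0\preceq\Phi\preceq I$ and $\operatorname{tr}\Phi\le\kappa$.

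We bound the mean by the method of mixtures [5]. Fix a unit vector $a\in\mathbb C^m$ and put $\mu=\bar S^*a$. The vector $S^*a$ is standard Gaussian, and conditionally it is Gaussian with mean $\mu$ and covariance $\Sigma$. Comparing moment generating functions gives
$$\mathbb E\exp(2\operatorname{Re}\xi^*\mu-\xi^*\Phi\xi)=1\qquad\text{for every }\xi\in\mathbb C^n.$$
Averaging over a standard complex Gaussian $\xi$,
$$1=\mathbb E\,\frac{\exp(\mu^*(I+\Phi)^{-1}\mu)}{\det(I+\Phi)}\ge\mathbb E\,e^{\|\mu\|^2/2-\kappa}.$$
Markov's inequality and a union bound over a $1/2$-net of the unit sphere, of size at most $5^{2m}$, complete the proof. ∎

## References

[1] S. Ahmadian, E. Cohen, U. Stemmer. The cost of compression: tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. arXiv:2507.16345, 2025.

[2] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. arXiv:2003.14265, 2020.

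[3] C. Boutsidis, D. P. Woodruff, P. Zhong. Optimal principal component analysis in distributed and streaming models. STOC, 2016.

[4] E. Cohen, U. Stemmer. No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.

[5] V. H. de la Peña, M. J. Klass, T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32, 2004.

[6] E. N. Epperly, R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[7] M. Fazel, E. Candès, B. Recht, P. Parrilo. Compressed sensing and robust recovery of low rank matrices. Asilomar Conference on Signals, Systems and Computers, 2008.

[8] M. Hardt, D. P. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.

[9] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS, 2020.

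[10] A. Ma, D. Stöger, Y. Zhu. Robust recovery of low-rank matrices and low-tubal-rank tensors from noisy sketches. arXiv:2206.00803, 2022.

[11] Y. Nakatsukasa. Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392, 2020.

[12] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[13] J. A. Tropp, A. Yurtsever, M. Udell, V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.* 38, 2017.

[14] J. A. Tropp, A. Yurtsever, M. Udell, V. Cevher. Streaming low-rank matrix approximation with an application to scientific simulation. *SIAM J. Sci. Comput.* 41, 2019.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] Y.-X. Wang, J. Lei, S. E. Fienberg. A minimax theory for adaptive data analysis. arXiv:1602.04287, 2016.

[17] F. Woolfe, E. Liberty, V. Rokhlin, M. Tygert. A fast randomized algorithm for the approximation of matrices. *Appl. Comput. Harmon. Anal.* 25, 2008.
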